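\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\bx}{{\bf x}} \newcommand{\bw}{{\bf w}} \newcommand{\bv}{{\bf v}}
\newcommand{\be}{{\bf e}} \newcommand{\bg}{{\bf g}}
\newcommand{\bA}{{\bf A}} \newcommand{\bC}{{\bf C}} \newcommand{\bF}{{\bf F}}
\newcommand{\bH}{{\bf H}} \newcommand{\bI}{{\bf I}} \newcommand{\bP}{{\bf P}}
\newcommand{\bR}{{\bf R}} \newcommand{\bS}{{\bf S}} \newcommand{\bW}{{\bf W}}
\newcommand{\bY}{{\bf Y}} \newcommand{\bZ}{{\bf Z}}
\newcommand{\cP}{\mathcal P} \newcommand{\cS}{\mathcal S}

\begin{document}

\begin{center}
{\Large\bf A Sparsely Connected Hebbian Network for Linear Subspace Learning:
Eigenvalue Multiplicity and the Cost of Lateral Wiring}
\end{center}
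\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

Networks that learn an $m$-dimensional principal subspace with local rules
usually connect every pair of output neurons. We show that, for generic inputs,
this wiring is unnecessary. We construct a network of $2m$ linear neurons with
local Hebbian rules in which no neuron has more than four lateral partners.
Suppose that the eigenvalues of the input covariance lie in $(0,1)$ and that the
top $m$ are distinct. Then the averaged learning dynamics converges, from almost
every initial state, to a stationary state whose outputs are the top $m$
principal components. For bounded inputs and suitably small steps, the online
algorithm does the same with high probability. In contrast, the rule of
Pehlevan, Hu and Chklovskii, on any bounded-degree graph with $N$ neurons, can
stably hold only $O(\sqrt N)$ components of a covariance with distinct
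eigenvalues. If an eigenvalue may repeat $d$ times, our construction uses
$O(md)$ neurons and lateral connections. This order is optimal among linear
Hebbian networks with a stable orthonormal stationary state.

\section{Introduction}

Wiring takes up much of the volume of neural tissue (Chklovskii et al., 2002),
and a neuron in a large sensory population contacts only a small fraction of its
peers. A model of dimensionality reduction in such a population should therefore
explain how neurons that never communicate come to represent different features.

For one neuron the issue does not arise. Let the inputs $\bx\in\mathbb R^n$ be
independent and identically distributed, with zero mean and covariance $\bC$.
Denote the eigenvalues of $\bC$ by $\lambda_1\ge\dots\ge\lambda_n>0$ and
averages over the input by $\langle\cdot\rangle$. For a neuron with output
$y=\bw^\top\bx$, the rule of Oja (1982) averages to
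\begin{align}\label{oja}
\dot\bw=(\bC-\theta\bI)\bw,\qquad \theta=\langle y^2\rangle .
\end{align}
It finds the first principal component. Uncoupled neurons all find the same one.

The classical remedy is an anti-Hebbian connection between every two neurons
(F\"oldi\'ak, 1989; Rubner and Tavan, 1989; Kung and Diamantaras, 1990).
Pehlevan, Hu and Chklovskii (2015) derived such a network from the cost function
of classical multidimensional scaling, now called similarity matching. In terms
of unnormalized feedforward weights $\bW$ and lateral weights $\bA$, its output
is $\bF\bx$ with $\bF=\bA^{-1}\bW$, and its averaged updates are
\begin{align}\label{sm}
\dot\bW=\bF\bC-\bW,\qquad \dot\bA=\bF\bC\bF^\top-\bA .
\end{align}
They proved that, in a stable stationary state, the rows of $\bF$, or neural
filters, are an orthonormal basis of the principal subspace. Pehlevan et al.\
(2018) extended the local analysis to unequal learning rates. Lipshutz and
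Lipshutz (2026) proved that \eqref{sm} converges from almost every initial state
when $\lambda_m>\lambda_{m+1}$.

All of these networks connect $m(m-1)/2$ pairs of neurons. Dense connectivity
persists in variants with interneurons (Pehlevan and Chklovskii, 2015), with a
reconstruction layer (Oja, 1992) and without recurrent iteration (Minden et al.,
2018). Obeid et al.\ (2019) extended similarity matching to arbitrary graphs,
and Duong et al.\ (2023) simulated a locally connected whitening circuit, but
neither gives a guarantee of recovering the principal subspace. We know of no
published network with local rules and $o(m^2)$ recurrent connections that has
such a guarantee.

Numerical linear algebra suggests another way to keep two vectors apart, which
is to aim them at different parts of the spectrum. Methods that involve the
square of a shifted matrix find an interior eigenvector without orthogonalizing
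it against the preceding ones (Morgan, 1991; Wang and Zunger, 1994; Zhao and
Neuscamman, 2016). These methods are given the matrix and the shift.

In this paper, we adapt that idea to Hebbian learning. A pair of neurons
realizes the squared covariance, and the preceding pair supplies the shift. The
resulting chain learns $N/2$ principal components with $N$ neurons of lateral
degree at most four, provided the corresponding eigenvalues are distinct and the
input is scaled so that $\lambda_1<1$. Its averaged dynamics converges from
almost every initial state, as does that of the fully connected network.

Section 2 derives the network, including a version with wider connections for
repeated eigenvalues. Section 3 proves convergence. Section 4 gives three lower
bounds. They concern the similarity matching rule on sparse graphs, the wiring
required by repeated eigenvalues, and the need for two neurons per component in
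networks that, like our chain, do not rely on lateral plasticity to hold back
growing modes.

\section{Derivation of a sparsely connected network}

\subsection{A band-pass version of Oja's rule}

Multiply the right side of \eqref{oja} by $\sigma\bI-\bC$, where $\sigma>\theta$:
\begin{align}\label{band}
\dot\bw=(\sigma\bI-\bC)(\bC-\theta\bI)\bw
=\bC\left[(\sigma+\theta)\bw-\bC\bw\right]-\sigma\theta\bw .
\end{align}
Along an eigenvector with eigenvalue $\lambda$ the growth rate is
$(\sigma-\lambda)(\lambda-\theta)$, which is positive only for
$\theta<\lambda<\sigma$. Suppose that the eigenvalues are distinct and
$\sigma=\lambda_{i-1}$. Then the first $i-2$ components decay without any
lateral input. Component $i-1$ is neutral, and one lateral connection can remove
it. The others compete as in Oja's rule. Moreover, $\lambda_{i-1}$ is available
locally, as the variance of the neuron that has learned component $i-1$.

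Two changes turn \eqref{band} into a network. We store the inner vector $\bC\bw$
in the Hebbian synapses of a second neuron. We also cap $\theta$ at $\sigma$, so
that the band cannot open above $\sigma$.

\subsection{Neural dynamics and learning rules}

Fix integers $1\le d\le m\le n$. The case $d=1$ is the chain. The network has
$m$ modules. Module $i$ consists of an output neuron $y_i$ with feedforward
weights $\bv_i$ and a partner neuron $u_i$ with feedforward weights $\bw_i$. It
receives input from the outputs of the modules in
$B_i=\{j\ge1:\ i-d\le j<i\}$. Let $\theta_i>0$ be a running average of $y_i^2$,
and $c_{ij}$ a running average of $y_iy_j$ for $j\in B_i$. With the convention
$\theta_j=1$ for $j\le0$, define
\begin{align*}
\sigma_i=\frac1d\sum_{j=i-d}^{i-1}\theta_j,\qquad \rho_i=\min(\theta_i,\sigma_i).
\end{align*}

Each input is processed in two phases. First the activities relax according to
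\begin{align}\label{neural}
\frac{du_i}{d\tau}&=\bw_i^\top\bx-y_i,\nonumber\\
\frac{dy_i}{d\tau}&=\bv_i^\top\bx+u_i-(\sigma_i+\rho_i)y_i
 +\sigma_i\sum_{j\in B_i}\frac{c_{ij}}{\theta_j}\,y_j .
\end{align}
This linear system is block triangular, and each diagonal block has determinant
$1$ and negative trace. It therefore always converges, and its fixed point is
\begin{align*}
y_i=\bw_i^\top\bx,\qquad
u_i=(\sigma_i+\rho_i)y_i-\bv_i^\top\bx-\sigma_i\sum_{j\in B_i}\frac{c_{ij}}{\theta_j}\,y_j .
\end{align*}
Thus the neural filter of output $i$ is $\bw_i$. In the second phase, with step
size $\eta<1/4$, the updates are
\begin{align}\label{online}
\Delta\bw_i&=\eta\,(u_i\bx-\sigma_i\rho_i\bw_i), &
\Delta\bv_i&=4\eta\,(y_i\bx-\bv_i),\nonumber\\
\Delta\theta_i&=4\eta\,(y_i^2-\theta_i), &
\Delta c_{ij}&=4\eta\,(y_iy_j-c_{ij}).
\end{align}

Each synaptic update is the product of pre- and postsynaptic activity, minus a
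decay. The quantities $\sigma_i$ and $\rho_i$ are computed from the running
variances of presynaptic neurons. Since $u_i$ needs them too, we count a
modulatory connection to $u_i$ from each $y_j$, $j\in B_i$. The lateral graph,
which joins two neurons if either receives any signal from the other, then has
$2m$ vertices, at most $(2d+1)m$ edges and maximum degree at most $3d+1$.

Averaging \eqref{online} over the input gives
\begin{align}\label{ode}
\dot\bw_i&=\bC\Big[(\sigma_i+\rho_i)\bw_i-\bv_i
 -\sigma_i\sum_{j\in B_i}\frac{c_{ij}}{\theta_j}\bw_j\Big]-\sigma_i\rho_i\bw_i,\nonumber\\
\dot\bv_i&=4(\bC\bw_i-\bv_i),\nonumber\\
\dot\theta_i&=4(\bw_i^\top\bC\bw_i-\theta_i),\qquad
\dot c_{ij}=4(\bw_j^\top\bC\bw_i-c_{ij}).
\end{align}
All modules learn simultaneously, and the ratio of learning rates is the fixed
number $4$.

\section{Neural filters converge to the principal eigenvectors}

Why should modules that are far apart have orthogonal filters? We argue by
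induction along the network. Assuming that the earlier modules have converged,
we show that the next one approaches a set of stationary states
(Lemma~\ref{lem1}). We then determine which of these sets are stable
(Lemma~\ref{lem2}) and deduce convergence (Theorem~\ref{Th1}).

\subsection{Preliminaries}

Throughout this section we assume that
\begin{align}\label{Ad}
1>\lambda_1\ge\dots\ge\lambda_n>0,\qquad
\lambda_j>\lambda_{j+d}\quad\text{for }1\le j\le m-d .
\end{align}
The first condition fixes the scale of the input. The second says that no value
occurs more than $d$ times among $\lambda_1,\dots,\lambda_m$. Put $\lambda_j=1$
for $j\le0$ and $s_i=\frac1d\sum_{j=i-d}^{i-1}\lambda_j$. For $i\le m$,
\begin{align}\label{sep}
\lambda_i<s_i\le1,\qquad s_i<\lambda_k\quad\text{for }1\le k<i-d .
\end{align}
The strict inequalities hold because $\lambda_{i-d}>\lambda_i$ and
$\lambda_{i-d-1}>\lambda_{i-1}$, respectively.

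The vector field \eqref{ode} is locally Lipschitz on the state space
$\{\theta_1,\dots,\theta_m>0\}$, and the first $i$ modules form a closed system.
Solutions exist for all $t\ge0$. Indeed, $\theta_i(t)\ge\theta_i(0)e^{-4t}$ and
$0<\rho_i\le\sigma_i$. So, given the earlier modules, $(\bw_i,\bv_i,c_{ij})$
obeys a linear equation whose coefficients are bounded on bounded time
intervals.

\begin{defn}[Principal states]
A state of the first $i$ modules is \emph{principal} if $\bw_1,\dots,\bw_i$ are
orthonormal and, for all $j\le i$ and $k\in B_j$,
\[
\bC\bw_j=\bv_j=\lambda_j\bw_j,\qquad\theta_j=\lambda_j,\qquad c_{jk}=0 .
\]
We write $\cP_i$ for the set of these states. For
$\mu\in\{\lambda_i,\dots,\lambda_n\}$, let $\cS_i(\mu)$ be defined in the same
way, with $\mu$ in place of $\lambda_i$ in module $i$. Let $\cS_i(0)$ consist of
the states in which the first $i-1$ modules are principal and all variables of
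module $i$ vanish.
\end{defn}

Thus $\cP_i=\cS_i(\lambda_i)$. Each $\cS_i(\mu)$ consists of stationary states.
It is a compact manifold, since its points correspond to choices of an
orthonormal frame of fixed length in each eigenspace. By \eqref{sep},
$\rho_j=\theta_j$ near this manifold, so the vector field is smooth there. Near
$\cS_i(0)$ we extend it to $\theta_i\le0$ by the same formulas.

\subsection{Convergence of the averaged dynamics}

\begin{lem}\label{lem1}
Suppose that the first $i-1$ modules converge exponentially to a point of
$\cP_{i-1}$, or that $i=1$. Then, for every initial state of module $i$, the
distance from the state of the first $i$ modules to $\cS_i(\mu)$ tends to zero
for some $\mu\in\{0,\lambda_i,\dots,\lambda_n\}$.
\end{lem}
\begin{proof} See Appendix \ref{A1}.\end{proof}

\begin{lem}\label{lem2}
At every point of $\cS_i(\mu)$, the Jacobian of the first $i$ modules has
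exactly $\dim\cS_i(\mu)$ eigenvalues on the imaginary axis and exactly
$\#\{k\ge i:\lambda_k>\mu\}$ eigenvalues with positive real part, counted with
algebraic multiplicity.
\end{lem}
\begin{proof} See Appendix \ref{A2}.\end{proof}

We combine the lemmas with the stable manifold theorem for normally hyperbolic
manifolds (Hirsch et al., 1977; Fenichel, 1979), in the following form. Let
$\cS$ be a compact manifold of equilibria of a smooth vector field. Suppose that
at each of its points the Jacobian has exactly $\dim\cS$ eigenvalues on the
imaginary axis and $\nu$ with positive real part. Then the forward orbits that
stay in a small neighborhood of $\cS$ lie in a $C^1$ submanifold of codimension
$\nu$, and each converges exponentially to a point of $\cS$. If $\nu=0$, then
$\cS$ is asymptotically stable.

\begin{Th}\label{Th1}
Assume \eqref{Ad}. The set $\cP_m$ is asymptotically stable under \eqref{ode},
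and from Lebesgue-almost every initial state the solution converges
exponentially to a point of $\cP_m$. In particular, the output filters converge
to orthonormal eigenvectors of $\bC$ with eigenvalues
$\lambda_1,\dots,\lambda_m$.
\end{Th}
\begin{proof}
We prove the statement for the first $i$ modules by induction on $i$. By the
induction hypothesis and Fubini's theorem, Lemma~\ref{lem1} applies to almost
every initial state. The orbit then approaches one of the finitely many
manifolds $\cS_i(\mu)$.

If $\mu<\lambda_i$, Lemma~\ref{lem2} gives $\nu\ge1$. At some integer time the
orbit therefore lies in a fixed submanifold of positive codimension. The flow
map at a fixed time has a locally Lipschitz inverse, so the initial states of
such orbits form a null set. For the remaining orbits $\mu=\lambda_i$ and
$\nu=0$, and the stable manifold theorem gives both conclusions.
\end{proof}

\begin{rmk}
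Let $d=1$, $m<n$ and $\lambda_{k-1}-\lambda_k\ge\delta>0$ for $1\le k\le m+1$.
Then all eigenvalues of the Jacobian on $\cP_m$ have real part at most
$-\delta^2$ (Appendix \ref{A2}).
\end{rmk}

\subsection{Convergence of the online algorithm}

A standard stochastic approximation argument transfers the result to streaming
data.

\begin{cor}\label{cor1}
Assume \eqref{Ad} and that the input is bounded. For almost every initial state
and every $\epsilon\in(0,1)$ there is an $\eta_*>0$ with the following property.
If deterministic step sizes $\eta_t\ge0$ satisfy $\sum_t\eta_t=\infty$ and
$\sum_t\eta_t^2\le\eta_*^2$, then under \eqref{online} the distance from the
state to $\cP_m$ tends to zero with probability at least $1-\epsilon$.
\end{cor}
\begin{proof} See Appendix \ref{A3}.\end{proof}

\section{Lower bounds on the size of a network}

Consider $N$ neurons joined by an undirected lateral graph with edge set $E$. We
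call $N+|E|$ the \emph{size} of the network. For a symmetric $N\times N$ matrix,
let $\Pi$ keep the entries on the diagonal and on the edges and set the others
to zero. The range of $\Pi$ has dimension $N+|E|$.

The first two bounds below are dimension counts. They follow the pattern of the
rank bounds of Barvinok (1995) and Pataki (1998), and of the count of
interneurons needed for whitening by Duong et al.\ (2023).

\subsection{Similarity matching on a sparse graph}

Deleting the absent connections from \eqref{sm} gives
\begin{align}\label{ssm}
\dot\bW=\bF\bC-\bW,\qquad\dot\bA=\Pi(\bF\bC\bF^\top)-\bA,\qquad\bF=\bA^{-1}\bW,
\end{align}
with $\bA$ symmetric and positive definite. This is a linear case of the network
of Obeid et al.\ (2019), with equal learning rates as in \eqref{sm}.

\begin{Th}\label{Th2}
Let $\bC$ have distinct eigenvalues. Suppose that the Jacobian at a stationary
state of \eqref{ssm} has no eigenvalue with positive real part. Then
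$q=\operatorname{rank}\bF$ satisfies $q(q-1)/2\le N+|E|$. On a graph of maximum
degree $D$, it follows that $q\le1+\sqrt{(D+2)N}$.
\end{Th}
\begin{proof}
From \eqref{ssm}, $\dot\bF=\bA^{-1}[\bF\bC-\Pi(\bF\bC\bF^\top)\bF]$. The bracket
vanishes at a stationary state, so the linearized equation for $\delta\bF$ does
not involve $\delta\bA$. With $\bY=\bF\bC^{1/2}$ and $\bH=\delta\bF\,\bC^{1/2}$,
it reads
\[
\dot\bH=\bA^{-1}\mathcal L(\bH),\qquad
\mathcal L(\bH)=\bH\bC-\bA\bH-\Pi(\bH\bY^\top+\bY\bH^\top)\bY .
\]
The operator $\mathcal L$ is self-adjoint for the trace inner product and $\bA$
is positive definite. By the law of inertia, the hypothesis implies that
$\mathcal L$ is negative semidefinite.

Work in the eigenbasis of $\bC$. Stationarity gives $\bA\bY=\bY\bC$, so each
nonzero column $\bg_k$ of $\bY$ is an eigenvector of $\bA$ with eigenvalue
$\lambda_k$. These columns are orthogonal, and there are $q$ of them. Let $k$
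and $l$ range over their indices. Consider the matrices $\bH$ whose $k$th column
is $\sum_{l>k}a_{kl}\bg_l$ and whose other columns vanish. They form a space of
dimension $q(q-1)/2$. If this exceeds $N+|E|$, one such $\bH\ne0$ has
$\Pi(\bH\bY^\top+\bY\bH^\top)=0$. Then
\[
\operatorname{tr}\big(\bH^\top\mathcal L(\bH)\big)
=\sum_{k<l}a_{kl}^2\|\bg_l\|^2(\lambda_k-\lambda_l)>0,
\]
a contradiction. The last claim follows from $|E|\le DN/2$.
\end{proof}

Thus, with the same neurons, feedforward connections and lateral graph as our
chain, the rule \eqref{ssm} holds at most $1+\sqrt{6N}$ components, while the
chain learns $N/2$.

\subsection{Repeated eigenvalues require more connections}

The remaining bounds hold for a general class of rules.

\begin{defn}[Linear Hebbian network]\label{def2}
The state consists of an $N\times n$ feedforward matrix $\bW$ and a finite list
$\omega$ of other variables, such as lateral weights, gains and running
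averages. The activity is $\bF\bx$, where $\bF=\bA(\omega)^{-1}\bW$, and $m$ of
the neurons are outputs. The averaged updates are
\begin{align}\label{class}
\dot\bW=\operatorname{diag}(h)\,\bF\bC-\operatorname{diag}(b)\,\bW,\qquad\dot\omega=g,
\end{align}
where $h$, $b$ and $g$ are arbitrary functions of $\omega$ and of the locally
measurable covariances $\bZ=\Pi(\bF\bC\bF^\top)$.
\end{defn}

This class contains \eqref{sm}, \eqref{ode} and \eqref{ssm}, as well as
F\"oldi\'ak's network and the APEX network of Kung and Diamantaras. By a
principal subspace we mean the span of orthonormal eigenvectors with eigenvalues
$\lambda_1,\dots,\lambda_m$. We say that a network \emph{holds} a principal
subspace if it has a stationary state whose output filters are an orthonormal
basis of that subspace, and if their Gram matrix returns to $\bI$ after every
sufficiently small perturbation.

\begin{Th}\label{Th3}
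Let the distinct values in the list $\lambda_1,\dots,\lambda_m$ occur
$d_1,d_2,\dots$ times. A linear Hebbian network that holds a principal subspace
has size at least $\sum_a d_a(d_a+1)/2$.
\end{Th}
\begin{proof}
The subspace is an orthogonal sum of spaces $\mathcal U_a$ of dimension $d_a$,
on each of which $\bC$ is a scalar. Consider the symmetric matrices $\bS$ that
map every $\mathcal U_a$ into itself and vanish on the orthogonal complement of
their sum. They commute with $\bC$ and form a space of dimension
$\sum_ad_a(d_a+1)/2$. If this exceeds the size, some such $\bS\ne0$ satisfies
$\Pi(\bF\bS\bC\bF^\top)=0$. After multiplying $\bS$ by a nonzero scalar, we may
assume that its smallest eigenvalue is $-1$.

For $0\le\alpha\le1$, put $\bR=(\bI+\alpha\bS)^{1/2}$. Replace $\bW$ by
$\bW\bR$ and keep $\omega$. Then $\bF$ becomes $\bF\bR$, and $\bZ$, $h$, $b$ and
$g$ do not change. Since $\bR$ commutes with $\bC$, the derivative $\dot\bW$ is
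multiplied on the right by $\bR$, so the new state is stationary. If $\bF_o$
denotes the output rows of $\bF$, the new output Gram matrix is
$\bI+\alpha\bF_o\bS\bF_o^\top$. It differs from $\bI$ for every $\alpha>0$,
which is a contradiction.
\end{proof}

\begin{cor}
Let $1\le d\le m\le n$. The smallest size of a linear Hebbian network that holds
a principal subspace of every covariance satisfying \eqref{Ad} lies between
$md/4$ and $(2d+3)m$.
\end{cor}
\begin{proof}
Theorem~\ref{Th1} gives the upper bound. For the lower bound, apply
Theorem~\ref{Th3} to a spectrum whose top $m$ eigenvalues include
$\lfloor m/d\rfloor\ge m/(2d)$ values of multiplicity $d$.
\end{proof}

\subsection{Passive stability requires two neurons per component}

Call a stationary state of \eqref{class} \emph{passively stable} if no entry of
$b$ vanishes and if, with $h$, $b$ and $\bA$ frozen at their stationary values,
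every solution of the equation for $\bW$ converges. In the eigenbasis of $\bC$,
the $k$th column of $\bW$ then evolves with the matrix $\bP(\lambda_k)$, where
\[
\bP(\lambda)=\lambda\operatorname{diag}(h)\bA^{-1}-\operatorname{diag}(b).
\]
Convergence means that the nonzero eigenvalues of $\bP(\lambda_k)$ have negative
real part and that a zero eigenvalue is semisimple.

The stable states of \eqref{sm} do not have this property when
$\lambda_1>\lambda_m$, because $\bP(\lambda_1)$ has the eigenvalue
$\lambda_1/\lambda_m-1$. The principal states of our chain do. There
$c_{ij}=0$, so $\bP(\lambda)$ is block diagonal with blocks
\[
\begin{pmatrix}\lambda^2+\varphi&-\lambda\\4\lambda&-4\end{pmatrix},\qquad
\varphi=(\lambda_{i-1}-\lambda)(\lambda-\lambda_i).
\]
At each eigenvalue of $\bC$ we have $\varphi\le0$. Every block thus has negative
trace and nonnegative determinant. The next theorem shows that a passively
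stable network cannot save more than one of our $2m$ neurons without acquiring
spurious stable states.

\begin{Th}\label{Th4}
Let $\lambda_1>\dots>\lambda_m$. Suppose that a linear Hebbian network with
$N\le2m-2$ neurons has a passively stable stationary state whose output filters
span a principal subspace, and that its rules are differentiable there. Then
there is a $\lambda>\lambda_m$ with the following property. Adding an
uncorrelated input channel with variance $\lambda$ and zero weights leaves the
state stationary and adds to its Jacobian only eigenvalues with negative real
part, although the filters no longer span a principal subspace.
\end{Th}
\begin{proof}
The polynomial $\det\bP(\lambda)$ has degree at most $N$ and is nonzero at
$\lambda=0$. In an eigenbasis adapted to the principal subspace, the $k$th
column of $\bW$ is a nonzero vector in the kernel of $\bP(\lambda_k)$ for each
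$k\le m$. If $\lambda_1,\dots,\lambda_{m-1}$ were all multiple roots, the degree
would be at least $2m-1$. Hence some $\lambda_k$ with $k<m$ is a simple root.

The order of a root is at least the dimension of the kernel. By semisimplicity,
zero is therefore an algebraically simple eigenvalue of $\bP(\lambda_k)$. For
$\lambda$ near $\lambda_k$, the other $N-1$ eigenvalues keep negative real
parts, while this one is real and changes sign with the determinant. So, on one
side of $\lambda_k$, all eigenvalues of $\bP(\lambda)$ have negative real part.
Choose $\lambda$ there. The new column of $\bW$ enters $\bZ$ only quadratically,
so the new Jacobian is the direct sum of the old one and $\bP(\lambda)$.
\end{proof}

\section{Discussion}

We have shown that local Hebbian rules can learn orthonormal principal filters
with lateral connections of bounded degree, as long as the leading eigenvalues
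have bounded multiplicity. Within Definition~\ref{def2}, the optimal size for
multiplicity $d$ is of order $md$. The all-to-all wiring of Pehlevan, Hu and
Chklovskii is therefore necessary, up to a constant factor in size, when the top
$m$ eigenvalues may coincide. When they are distinct, it exceeds the optimum by
a factor of order $m$.

Our network is closest to APEX (Kung and Diamantaras, 1990), in which each
neuron also depends only on its predecessors. An APEX neuron is decorrelated
from all of them. Ours is decorrelated from the last $d$ and avoids the rest
because their variances lie above its band. Distant outputs become uncorrelated
although no part of the network measures their correlation.

The construction has costs. It doubles the number of feedforward synapses, so it
saves recurrent wiring and does not reduce the total synapse count. Its
relaxation rate can be quadratic in the gaps between leading eigenvalues, and it
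needs upper bounds on $\lambda_1$ and on the multiplicity. The partner neurons
integrate without a leak, and Dale's law is not imposed. Unlike similarity
matching, the rule is not derived from a single cost function. Finally, the step
size bound in Corollary~\ref{cor1} depends on the input distribution and on the
initial state, and we have not estimated the sample complexity.

Theorem~\ref{Th4} covers only passively stable networks. We do not know whether
an actively stabilized network of bounded degree can match Theorem~\ref{Th1}
with $m+o(m)$ neurons.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem1}}\label{A1}

\paragraph{1. Coordinates.}
Let $\be_j=\lim\bw_j$ for $j<i$, and complete these vectors to an orthonormal
basis with $\bC\be_k=\lambda_k\be_k$. Drop the module index, writing $s=s_i$,
$B=B_i$, $\theta=\theta_i$, $c_k=c_{ik}$, $w_k=\be_k^\top\bw_i$ and
$v_k=\be_k^\top\bv_i$. Define
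\[
r=\min(\theta,s),\qquad p_k=\lambda_kw_k-v_k,\qquad
z_k=c_k-v_k\ \ (k\in B),\qquad \xi=\theta-\sum_k\frac{v_k^2}{\lambda_k}.
\]
The vector $X=(v,p,z)$ is an invertible linear function of $(w,v,c)$.

By hypothesis, $\sigma_i-s$, $\theta_j-\lambda_j$ and $\bw_j-\be_j$ are
$O(e^{-\alpha t})$ for $j<i$ and some $\alpha\in(0,4]$. Also
$|\rho_i-r|\le|\sigma_i-s|$ and $0\le r\le s$. Let $\chi_k$ be $1$ for $k\in B$
and $0$ otherwise. Up to errors $O(e^{-\alpha t}\|X\|)$, equations \eqref{ode}
give
\[
\dot w_k=(s-\lambda_k)(\lambda_k-r)w_k+\lambda_kp_k-\chi_ksc_k,\qquad
\dot c_k=4(\lambda_kw_k-c_k).
\]
Using $\lambda_kw_k=v_k+p_k$, we obtain
\begin{align}\label{coord}
\dot v_k&=4p_k,\nonumber\\
\dot p_k&=\varphi_k(v_k+p_k)-\gamma_kp_k-\chi_ks\lambda_kz_k+O(e^{-\alpha t}\|X\|),\nonumber\\
\dot z_k&=-4z_k+O(e^{-\alpha t}\|X\|),\nonumber\\
\dot\xi&=4\sum_kp_k^2/\lambda_k-4\xi,
\end{align}
where
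\[
\varphi_k=(s-\lambda_k)(\lambda_k-r)-\chi_ks\lambda_k,\qquad
\gamma_k=4-\lambda_k^2-\chi_ks\lambda_k\in(2,4).
\]
The first and last equations of \eqref{coord} are exact. In particular,
\begin{align}\label{xi}
\xi(t)\ge-|\xi(0)|e^{-4t}.
\end{align}
Below, $\mathcal E$ denotes any term of order $e^{-\alpha t}(1+\|X\|^2)$.
Constants may depend on the trajectory but not on $t$.

\paragraph{2. Components learned by earlier modules.}
For $k<i$ there is a $\kappa>0$ such that $-1\le\varphi_k\le-\kappa$ for all
$r\in[0,s]$. If $k\notin B$, this follows from $r\le s<\lambda_k<1$, by
\eqref{sep}. If $k\in B$, then $\varphi_k$ is affine in $r$ with endpoint values
$-\lambda_k^2$ and $-(\lambda_k^2-s\lambda_k+s^2)$, both in $[-1,0)$.

Put $\beta_k=4/\gamma_k-1\in(0,1)$ and
\[
\zeta_k=v_k+\frac4{\gamma_k}p_k,\qquad
Q_k=\frac{\gamma_k}4\zeta_k^2+\beta_kp_k^2 .
\]
Note that $v_k+p_k=\zeta_k-\beta_kp_k$. If the $z_k$ term and the error in
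\eqref{coord} are omitted, then
$\dot\zeta_k=(4/\gamma_k)\varphi_k(\zeta_k-\beta_kp_k)$ and
\[
\tfrac12\dot Q_k=\varphi_k(\zeta_k^2-\beta_k^2p_k^2)-\beta_k\gamma_kp_k^2
\le-\kappa\zeta_k^2-\beta_kp_k^2 .
\]
The $z_k$ term adds $O(|z_k|(|\zeta_k|+|p_k|))$. Since $z_k$ decays at rate $4$,
this can be absorbed by adding a large multiple of $z_k^2$ to $Q_k$.

Let $X_-$ collect $z$ and the pairs $(v_k,p_k)$ with $k<i$. Summing over $k$ and
rescaling, we obtain a positive definite quadratic form $Q(X_-)$ with
\begin{align}\label{Q}
\dot Q\le-\|X_-\|^2+\mathcal E .
\end{align}

\paragraph{3. The remaining components.}
For $k\ge i$ we have $0<\lambda_k<s$. Define the energy
\[
V=\sum_{k\ge i}\left[\frac{4p_k^2}{\lambda_k(s-\lambda_k)}-v_k^2\right]
+\int_0^\theta\min(a,s)\,da .
\]
The integral is at least $s\theta-s^2/2$. By \eqref{xi},
\begin{align}\label{coer}
V\ge\sum_{k\ge i}\left[\frac{4p_k^2}{\lambda_k(s-\lambda_k)}
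+\Big(\frac s{\lambda_k}-1\Big)v_k^2\right]-s|\xi(0)|-\frac{s^2}2 .
\end{align}
By \eqref{coord}, the $k$th summand in the definition of $V$ has derivative
\[
8p_k^2-\frac{8r}{\lambda_k}p_k(v_k+p_k)
-\frac{8\gamma_kp_k^2}{\lambda_k(s-\lambda_k)}+\mathcal E ,
\]
and the integral has derivative
$r\dot\theta=r\sum_k(4p_k^2+8v_kp_k)/\lambda_k-4r\xi$. The products $v_kp_k$
with $k\ge i$ cancel, leaving
\[
\dot V=-\sum_{k\ge i}\left[\frac{8\gamma_k}{\lambda_k(s-\lambda_k)}-8
+\frac{4r}{\lambda_k}\right]p_k^2
+r\sum_{k<i}\frac{4p_k^2+8v_kp_k}{\lambda_k}-4r\xi+\mathcal E .
\]
Each bracket exceeds $1$, because $\gamma_k>2$ and
$\lambda_k(s-\lambda_k)\le1/4$. Using \eqref{xi} again, for some constant $K$,
\begin{align}\label{V}
\dot V\le-\sum_{k\ge i}p_k^2+K\|X_-\|^2+\mathcal E .
\end{align}

\paragraph{4. Limit points.}
Let $U=V+(K+1)Q+K_1$. By \eqref{coer}, if $K_1$ is large then $U$ is at least a
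positive multiple of $1+\|X\|^2$. By \eqref{Q} and \eqref{V},
\[
\dot U\le-\sum_{k\ge i}p_k^2-\|X_-\|^2+K_2e^{-\alpha t}U .
\]
Gronwall's inequality shows that $U$ is bounded. Hence $X$, $\theta$ and their
derivatives are bounded, and $\|p\|^2+\|X_-\|^2$ is integrable. Being also
Lipschitz in time, this function tends to zero. Then $\xi\to0$ by
\eqref{coord}.

For $k\ge i$ we now have $\dot p_k=\varphi_kv_k+o(1)$, where $\varphi_kv_k$ is
Lipschitz in time. Its integral over any moving interval of fixed length tends
to zero, since $p_k\to0$. Therefore $\varphi_kv_k\to0$. Every limit point thus
satisfies
\[
p=0,\qquad X_-=0,\qquad\theta=\sum_{k\ge i}\lambda_kw_k^2,\qquad
(\lambda_k-r)w_k=0\quad(k\ge i).
\]
In particular $c=0$, $\bv_i=\bC\bw_i$, and $\bw_i$ is orthogonal to
$\be_1,\dots,\be_{i-1}$. If $\bw_i=0$, the point lies in $\cS_i(0)$. Otherwise
$r=\mu$ for some $\mu\in\{\lambda_i,\dots,\lambda_n\}$, and
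$\bC\bw_i=\mu\bw_i$. Since $\mu<s$, we have $\theta=\mu$. Hence $\|\bw_i\|=1$
and the point lies in $\cS_i(\mu)$. Finally, the limit points of $\theta(t)$
form a connected subset of a finite set, so $\mu$ is the same for all limit
points. \qed

\subsection{Proof of Lemma \ref{lem2}}\label{A2}

The Jacobian is block triangular over modules. The diagonal block of module $i$
is obtained by holding the earlier modules at their stationary values. It is
therefore the linearization of \eqref{coord} without the error terms, at
$r=\theta=\mu$. If $\mu>0$, choose the eigenbasis so that $\bw_i=\be_l$, where
$l\ge i$ and $\lambda_l=\mu$. If $\mu=0$, there is no such index $l$.

To first order, the perturbations of $z_k$ and $\xi$ decay at rate $4$
independently of the other variables. The remaining eigenvalues are those of
$2\times2$ blocks for the pairs $(v_k,p_k)$. For $k\ne l$ we have $v_k=p_k=0$.
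For $k=l$ we have $v_l=\mu$, $\varphi_l=0$ and
$\delta\theta=\delta\xi+2\delta v_l$. The blocks are therefore
\[
\begin{pmatrix}0&4\\ \varphi_k&\varphi_k-\gamma_k\end{pmatrix}\quad(k\ne l),
\qquad
\begin{pmatrix}0&4\\-2\mu(s-\mu)&-\gamma_l\end{pmatrix}\quad(k=l).
\]
All traces are negative, since $\varphi_k\le1/4$. The block $k=l$ has positive
determinant, so both its eigenvalues have negative real part. The other blocks
have determinant $-4\varphi_k$, and there are three cases.
\begin{enumerate}
\item If $k<i$ or $\lambda_k<\mu$, then $\varphi_k<0$, and both eigenvalues have
negative real part.
\item If $k\ge i$ and $\lambda_k>\mu$, then $\varphi_k>0$. One eigenvalue is
positive and the other is negative.
\item If $k\ge i$, $k\ne l$ and $\lambda_k=\mu$, one eigenvalue is zero and the
other is negative.
\end{enumerate}
The number of indices in the third case is the dimension of the set of choices
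for $\bw_i$, given the earlier filters. The same calculation applies to each
module $j<i$ with $\mu=\lambda_j$, where the second case does not occur. Summing
over the modules proves the lemma. \qed

Under the assumptions of the remark after Theorem~\ref{Th1}, we have
$s=\lambda_{i-1}$, $\mu=\lambda_i>\delta$ and $\delta<1/2$. Each $2\times2$
block then has trace in $[-5,-2]$ and determinant at least $8\delta^2$. Nonreal
eigenvalues have real part at most $-1$, and real ones are at most
$-8\delta^2/5$. This proves the remark.

\subsection{Proof of Corollary \ref{cor1}}\label{A3}

We use the converse Lyapunov theorem (Teel and Praly, 2000). It states that a
compact asymptotically stable set of a locally Lipschitz vector field has, on
its open basin of attraction, a smooth function $L\ge0$ that vanishes exactly on
the set, has compact sublevel sets and satisfies $\dot L\le-L$. We apply it to
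$\cP_m$. By Theorem~\ref{Th1}, almost every initial state is in the basin.

Let $L_t$ be the value of $L$ after $t$ online steps, and put
$\Lambda=(L_0+1)/\epsilon$. Stop the process when $L_t$ first exceeds
$\Lambda$. On the compact set $\{L\le\Lambda\}$, an update has norm $O(\eta_t)$,
and its conditional mean is $\eta_t$ times the vector field \eqref{ode}. For
small $\eta_*$, each step from this set stays in a fixed compact neighborhood
inside the basin. Before stopping, Taylor's formula therefore gives
\[
\mathbb E[L_{t+1}\mid\text{past}]\le(1-\eta_t)L_t+K\eta_t^2
\]
for a constant $K$. Decrease $\eta_*$ so that $K\eta_*^2\le1$. The stopped
version of
\[
L_t+\sum_{j<t}\eta_jL_j+K\sum_{j\ge t}\eta_j^2
\]
is a nonnegative supermartingale with initial value at most $L_0+1$. By the
maximal inequality, the process stops with probability at most $\epsilon$.
Almost surely on the event that it does not stop, the supermartingale converges,
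so $L_t$ converges and $\sum_j\eta_jL_j<\infty$. As $\sum_j\eta_j=\infty$, the
limit of $L_t$ is zero. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barvinok, A. (1995). Problems of distance geometry and convex properties of
quadratic maps. \emph{Discrete Comput. Geom.}, 13.

Chklovskii, D. B., Schikorski, T., and Stevens, C. F. (2002). Wiring
optimization in cortical circuits. \emph{Neuron}, 34.

Duong, L. R., Lipshutz, D., Heeger, D. J., Chklovskii, D. B., and Simoncelli,
E. P. (2023). Adaptive whitening in neural populations with gain-modulating
interneurons. \emph{ICML}. arXiv:2301.11955.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary
differential equations. \emph{J. Differential Equations}, 31.

F\"oldi\'ak, P. (1989). Adaptive network for optimal linear feature extraction.
\emph{IJCNN}.

Hirsch, M. W., Pugh, C. C., and Shub, M. (1977). \emph{Invariant Manifolds}.
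Springer.

Kung, S. Y., and Diamantaras, K. I. (1990). A neural network learning algorithm
for adaptive principal component extraction (APEX). \emph{ICASSP}.

Lipshutz, D., and Lipshutz, R. J. (2026). Global stability of a
Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

Minden, V., Pehlevan, C., and Chklovskii, D. B. (2018). Biologically plausible
online principal component analysis without recurrent neural dynamics.
arXiv:1810.06966.

Morgan, R. B. (1991). Computing interior eigenvalues of large matrices.
\emph{Linear Algebra Appl.}, 154--156.

Obeid, D., Ramambason, H., and Pehlevan, C. (2019). Structured and deep
similarity matching via structured and deep Hebbian networks. arXiv:1910.04958.

Oja, E. (1982). Simplified neuron model as a principal component analyzer.
\emph{J. Math. Biol.}, 15.

Oja, E. (1992). Principal components, minor components, and linear neural
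networks. \emph{Neural Networks}, 5.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and
the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23.

Pehlevan, C., and Chklovskii, D. B. (2015). A normative theory of adaptive
dimensionality reduction in neural networks. \emph{NIPS}.

Pehlevan, C., Hu, T., and Chklovskii, D. B. (2015). A Hebbian/anti-Hebbian
neural network for linear subspace learning: A derivation from multidimensional
scaling of streaming data. \emph{Neural Comput.}, 27. arXiv:1503.00669.

Pehlevan, C., Sengupta, A. M., and Chklovskii, D. B. (2018). Why do similarity
matching objectives lead to Hebbian/anti-Hebbian networks? \emph{Neural
Comput.}, 30.

Rubner, J., and Tavan, P. (1989). A self-organizing network for
principal-component analysis. \emph{Europhys. Lett.}, 10.

Teel, A. R., and Praly, L. (2000). A smooth Lyapunov function from a
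class-$\mathcal{KL}$ estimate involving two positive semidefinite functions.
\emph{ESAIM Control Optim. Calc. Var.}, 5.

Wang, L.-W., and Zunger, A. (1994). Solving Schr\"odinger's equation around a
desired energy: Application to silicon quantum dots. \emph{J. Chem. Phys.}, 100.

Zhao, L., and Neuscamman, E. (2016). An efficient variational principle for the
direct optimization of excited states. \emph{J. Chem. Theory Comput.}, 12.
}

\end{document}
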